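# The Capacity of the Wiretap Channel with Expiring Secrets and the Min-Max Level of Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who coordinate against an opponent need their plan to stay secret only until it is played. This paper studies the corresponding problem on a finite memoryless wiretap channel. Each message has a deadline, at which it must be decoded and still secret, and it is then handed to the eavesdropper. First, the capacity $C_e$ of this model is determined for every such channel. The formula is single-letter, uses a chain of auxiliary variables of unbounded length, and can be evaluated to any precision. Second, $C_e$ is compared with the secrecy capacity $C_s$ and the Shannon capacity $C$. One always has $C_s\le C_e\le (C+C_s)/2$, and there are channels on which $C_s$ is arbitrarily small while $C_e$ is arbitrarily large and at least $C/2$. Third, we consider four-player repeated games in which one player talks at no cost to two partners, one less noisy than the other, and the punished player cannot influence the signals. If $C_s>0$ and optimal correlated punishments require the three partners to play the same action, then $C_e$ gives the exact threshold for reaching the correlated min-max level.

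## I. Introduction

Since Shannon [1], information-theoretic secrecy has usually meant secrecy forever. The largest rate at which permanent secrets can cross a noisy channel was found by Wyner [2] for degraded channels and by Csiszár and Körner [3] in general. It is the secrecy capacity
$$C_s=\max_{U-X-(Y,Z)}\big[I(U;Y)-I(U;Z)\big].$$

Secrecy also governs punishments in repeated games. Gossner and Vieille [4] computed the value of a given supply of secret randomness. Gossner and Tomala [5] characterized the min-max level when the punishing players observe each other perfectly; see also [6]. Cuff [7] and Schieler and Cuff [8] treated noiseless links and shared keys against an adversary who observes past actions. This "causal disclosure" was combined with a wiretap channel in [9], where the disclosures begin after the transmission has ended. Shah and Sharma [10] protect recent messages at rates above $C_s$ by using older messages as keys, which requires that the older messages not be disclosed.

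The starting point of this paper is the work of Le Treust, Zaidi and Lasaulce [11]. They bound a min-max level by letting one player send the next block of actions to two partners with a wiretap code. They give no converse, so their work leaves open whether secrecy capacity is the quantity that such a game actually measures.

We show that it is not, and we determine the quantity that replaces it. A secret in a game differs from a wiretap message in two ways.

- It needs protection only until it is used. Later transmissions may reveal it.
- Once used, it may become known to the opponent, so it cannot be relied on to protect later secrets.

The first difference can be worth half of the Shannon capacity, even when $C_s$ is negligible. The reason is that a channel block may contain many layers of secrets, where the information needed to open one layer gives away the preceding ones. If the secrets are used one after the other, every layer can be exploited.

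Sec. II presents the model and the capacity theorem, which is discussed in Sec. III and proved in Sec. IV. Sec. V compares the new capacity with $C_s$ and shows how to compute it. Sec. VI applies it to min-max levels, with a matching converse for coordination games. Sec. VII concludes.

## II. Channel model

All alphabets are finite and logarithms are in base 2. We write $x^+=\max(x,0)$, $x^-=(-x)^+$ and $Y_i^t=(Y_i,\dots,Y_t)$. The set of probability laws on $\mathcal X$ is $\Delta(\mathcal X)$, and $h_2$ is the binary entropy.

The channel $W:\mathcal X\to\Delta(\mathcal Y\times\mathcal Z)$ is memoryless and has no feedback. The decoder observes $Y$ and the eavesdropper observes $Z$. Let $C=\max I(X;Y)$. An output $Y'$ is *less noisy* than $Y$ if $I(U;Y')\ge I(U;Y)$ whenever $U-X-(Y,Y')$.

**Definition 1.** A code with deadlines $1\le n_1<\dots<n_L\le n$ consists of independent uniform messages $M_\ell\in\mathcal M_\ell$, a stochastic encoder from $\mathcal M_1\times\dots\times\mathcal M_L$ to $\mathcal X^n$, and decoders $g_\ell:\mathcal Y^{n_\ell}\to\mathcal M_\ell$.

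**Definition 2.** A rate $R$ is achievable if, for every $\varepsilon>0$, some code with deadlines satisfies
$$\frac1n\sum_\ell\log|\mathcal M_\ell|\ge R-\varepsilon,$$
$$\Pr\big(\exists \ell:\ g_\ell(Y^{n_\ell})\ne M_\ell\big)\le\varepsilon,\qquad \sum_\ell I(M_\ell;Z^{n_\ell},M^{\ell-1})\le\varepsilon. \tag{1}$$
The *expiring secrecy capacity* $C_e$ is the supremum of the achievable rates.

The case $L=1$ is the usual wiretap problem.

### A. Main result

**Definition 3.** A *chain* is a tuple $(U_0,\dots,U_m,X)$ of finite random variables such that each $U_{j-1}$ is a function of $U_j$ and $U_m-X-(Y,Z)$. The advantage of layer $j\ge1$ is
$$\Delta_j=I(U_j;Y|U_{j-1})-I(U_j;Z|U_{j-1}).$$
The *gain*, the *deficit* and the *balance* of the chain are
$$G=\sum_j\Delta_j^+,\qquad N=\sum_j\Delta_j^-,\qquad B=I(U_0;Y)+G-N.$$

By the chain rule, $B=I(U_m;Y)-I(U_m;Z|U_0)$.

**Theorem 1.** *For every finite memoryless wiretap channel,*
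$$C_e=\sup\ \min\Big\{\sum_{j=1}^m\big[I(U_j;Y|U_{j-1})-I(U_j;Z|U_{j-1})\big]^+,\ \ I(U_m;Y)-I(U_m;Z|U_0)\Big\}, \tag{2}$$
*where the supremum is over all chains of all lengths. The capacity is the same if the leakage in (1) is only required to be at most $n\varepsilon$.*

## III. Interpretation

Layered sums of this kind are familiar from key agreement [12]. For a permanent secret, unfavorable layers count against the favorable layers that precede them, and $\sum_j\Delta_j\le C_s$. In the first term of (2), the unfavorable layers are dropped.

The decoder still needs $N$ extra bits per symbol to get through these layers. These bits need no protection, provided they are sent after the secrets that they would compromise have expired. The layer $U_0$ carries them at rate $I(U_0;Y)$. The second term of (2) accounts for this traffic.

A one-layer chain with $U_0$ constant gives $C_e\ge C_s$. Every chain satisfies $G\le I(U_m;Y|U_0)$ and $B\le I(U_0;Y)+C_s$. Adding these two inequalities gives
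$$C_s\le C_e\le\frac{C+C_s}{2}. \tag{3}$$

Since $\Delta_j\le C_s$ for each $j$, we have $C_e=0$ exactly when $C_s=0$, that is, when $Z$ is less noisy than $Y$. If $Y$ is less noisy than $Z$, then $N=0$ and $C_e=C_s$. In particular, deadlines bring nothing on Wyner's degraded channel.

## IV. Proof of Theorem 1

Let $C^\star$ denote the right side of (2). The *public chain* is $U_0=U_1=X$ with a capacity-achieving input. It has $G=N=0$ and $B=C$.

**Lemma 1 (mixing).** *Given finitely many chains and probability weights, there is a chain whose $G$ and $N$ are the weighted averages, and whose $I(U_0;Y)$ and $B$ are at least the weighted averages.*

*Proof.* Repeating a variable inserts a layer with zero advantage. We may therefore assume that all chains have the same length, with $\Delta_j\ge0$ for odd $j$ and $\Delta_j\le0$ for even $j$. Select a chain at random and append its index to every $U_j$. Each $\Delta_j$ is then averaged, and $I(U_0;Y)$ is at least its average. ∎

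### A. Achievability

We prove the following statement, which is used again in Sec. VI.

> **(A)** Let $0<R<C^\star$. There is an $m$ such that, for all $L$, all $\varepsilon>0$ and all large $k$, some code with deadlines $k,2k,\dots,Lk$ satisfies (1) and has $\log|\mathcal M_t|\ge kR$ for $t>m$. The code can also be made decodable from a given second output that is less noisy than $Y$.

Letting $L\to\infty$ then gives $C_e\ge C^\star$.

**Choice of the chain.** Take a chain with $\min(G,B)>R$. Suppose that $N>I(U_0;Y)$. Give this chain the weight $w=I(U_0;Y)/N$, and mix it with $(U_0,U_m,X)$ if $G>N$, or with $(U_0,U_0,X)$ otherwise. The new deficit is $wN=I(U_0;Y)$, and the new gain is
$$wG+(1-w)(G-N)^+\ge G-(1-w)N=B.$$
So we may assume $N\le I(U_0;Y)$ and $G>R$. Mixing in a small weight of the public chain gives
$$N<I(U_0;Y),\qquad G>R. \tag{4}$$

We use the standard Slepian–Wolf and privacy amplification properties of random binning [13], [14]. Turning a binned source into a channel encoder is the method of [14]. Bold letters denote sequences of length $k$, and distances are in total variation.

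**Lemma 2 (random binning).** *Let $(\mathbf U,\mathbf V)$ consist of $k$ i.i.d. copies of $(U,V)$, and let $\delta>0$. Give each value of $\mathbf U$ an independent uniform binary label. On average over the labels, the following two quantities are exponentially small in $k$:*

*(a) the error probability in recovering $\mathbf U$ from $\mathbf V$ and the first $\lceil k(H(U|V)+\delta)\rceil$ bits of its label;*

*(b) the distance of the first $\lfloor k(H(U|V)-\delta)^+\rfloor$ bits from a uniform string independent of $\mathbf V$.*

**One block.** Start from $k$ i.i.d. copies of the chain and its outputs. For $j\ge1$ set
$$s_j=\lceil k(H(U_j|U_{j-1},Y)+\delta)\rceil,\qquad r_j=\lfloor k(H(U_j|U_{j-1},Z)-\delta)^+\rfloor.$$
Set also $s_0=\lceil k(H(U_0|Y)+\delta)\rceil$ and $r_0=\lfloor k(H(U_0)-\delta)^+\rfloor$.

Label $\mathbf U_j$ with $\max(r_j,s_j)$ bits, and call the first $\min(r_j,s_j)$ of them $F_j$. The remaining bits are called $K_j$ if $r_j>s_j$, and $S_j$ otherwise. The other one of the strings $K_j,S_j$ is empty.

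For large $k$, the ratio $(r_j-s_j)/k$ is within $3\delta$ of $\Delta_j$ for $j\geq 1$, and within $3\delta$ of $I(U_0;Y)$ for $j=0$. By (4), for small $\delta$ the string $S_0$ is empty and the lengths satisfy
$$|K_0|\ge\sum_{j\ge1}|S_j|,\qquad\sum_{j\ge1}|K_j|\ge kR. \tag{5}$$

By Lemma 2 we can fix the labels so that the following hold up to exponentially small errors.

1. $\mathbf U_0$ is recovered from $(\mathbf Y,F_0)$, and $\mathbf U_j$ from $(\mathbf Y,\mathbf U_{j-1},F_j,S_j)$. The same holds for the second output, whose conditional entropies are no larger.
2. $(F_0,K_0)$ is uniform. For $j\ge1$, $(F_j,K_j)$ is uniform and independent of $(\mathbf Z,\mathbf U_{j-1})$.

Write $F=(F_0,\dots,F_m)$ and $K=(K_0,\dots,K_m)$. The labels of layers below $j$ are functions of $\mathbf U_{j-1}$, so property 2 can be applied successively to layers $m,m-1,\dots$. This shows that $(F,K)$ is exponentially close to uniform. Stopping at layer $j\ge1$ shows that $(F_i,K_i)_{i\ge j}$ is exponentially close to uniform and independent of $(\mathbf Z,\mathbf U_{j-1})$. Hence $K_j$ is exponentially close to being independent of
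$$O_j=(\mathbf Z,\,F,\,K_0,\dots,K_{j-1},\,S_1,\dots,S_{j-1}).$$

The *block encoder* takes a value of $(F,K)$ as input. It draws $(\mathbf U_0,\dots,\mathbf U_m,\mathbf X)$ from their conditional law given that value, or arbitrarily if the value has probability zero. With a uniform input, the joint law is exponentially close to the i.i.d. one, so property 1 still holds. All alphabets have size $2^{O(k)}$, so continuity of entropy also gives
$$I(K_j;O_j)\to0\quad\text{as }k\to\infty,\qquad 1\le j\le m. \tag{6}$$

**The code.** We use blocks $b=1,\dots,L$.

- *Public randomness.* For now, everyone knows $\Theta=(F(b),\Gamma(b))_{b\le L}$. These strings are independent and uniform, and $\Gamma(b)$ has length $|K_0|$.
- *Messages.* The strings $K_j(b)$, $j\ge1$, are uniform, mutually independent and independent of $\Theta$. The message with deadline $kt$ is $M_t=(K_j(t-j))_{1\le j\le\min(m,t-1)}$. Strings with $b+j>L$ are private randomness of the encoder.
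- *Encoder.* In block $b$ it sets
$$K_0(b)=\Gamma(b)\oplus\big(S_1(b-1),\dots,S_m(b-m)\big).$$
Missing strings and unused positions are filled with zeros, and the strings fit by (5). It then applies the block encoder to $(F(b),K(b))$.
- *Decoder.* At the end of block $t$ it recovers $\mathbf U_0(t)$, hence $K_0(t)$ and all the $S_j(t-j)$. It already holds $\mathbf U_{j-1}(t-j)$ from the end of block $t-1$. It therefore recovers $\mathbf U_j(t-j)$ for each $j$, and with these $M_t$.

**Error probability.** Because of the mask $\Gamma(b)$, the input $(F(b),K(b))$ is uniform given all earlier blocks. The blocks are therefore i.i.d., each with the law of the block encoder under a uniform input. By property 1 and the union bound, the error probability tends to zero.

**Leakage.** Fix $t$. The strings $(F(b),\Gamma(b))_{b>t}$ are independent of the first $t$ blocks. The rest of $(Z^{kt},M^{t-1},\Theta)$ is a function of
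$$(\mathbf Z(b),F(b),K_0(b))_{b\le t},\qquad (S_j(b))_{b+j\le t},\qquad (K_j(b))_{b+j<t}.$$
If $K_j$ is nonempty then $S_j$ is empty, so the part of this list that belongs to block $t-j$ is exactly $O_j(t-j)$. Independence of the blocks and (6) give
$$I(M_t;Z^{kt},M^{t-1}\mid\Theta)\le\sum_{j=1}^m I(K_j;O_j)\to0.$$

The messages are independent of $\Theta$. Hence, for large $k$, some fixed value of $\Theta$ gives a code satisfying (1). Its message sizes are given by (5). This proves (A).

### B. Converse

We bound the decoder's advantage in predicting any sequence produced at the encoder.

**Lemma 3.** *Let $(D^n,X^n)$ be arbitrary finite random variables. Given them, let $(Y^n,Z^n)$ have law $\prod_iW(\cdot|X_i)$. Then*
$$\Lambda:=\sum_{t=1}^n\big[H(D_t|D^{t-1},Z^t)-H(D_t|D^{t-1},Y^t)\big]\le nC^\star.$$

*Proof.* For $i\le t$ let $T_{i,t}=(Z^{i-1},Y_{i+1}^t,D^{t-1})$. Replacing the $Y$'s by $Z$'s one at a time, as in [3], gives
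$$\Lambda=\sum_{i=1}^n\sum_{t=i}^n\big[I(D_t;Y_i|T_{i,t})-I(D_t;Z_i|T_{i,t})\big]. \tag{7}$$
For fixed $i$, the variables
$$T_{i,i},\quad (T_{i,i},D_i),\quad T_{i,i+1},\quad (T_{i,i+1},D_{i+1}),\quad\dots,\quad(T_{i,n},D_n)$$
are nested. The last one is $T_i^*=(Z^{i-1},Y_{i+1}^n,D^n)$, and $T_i^*-X_i-(Y_i,Z_i)$. Together with $X_i$ they form a chain, with gain $G_i$ and balance $B_i$. The inner sum in (7) adds the advantages of its odd layers. Hence $\Lambda\le\sum_iG_i$.

Next, expand $H(D^n,Z^n)$ in the order $Z_1,D_1,Z_2,D_2,\dots$, and do the same for $H(D^n,Y^n)$. This gives
$$\Lambda=\sum_i\big[H(Y_i|Y^{i-1},D^{i-1})-H(Z_i|T_{i,i})\big]+H(Z^n|D^n)-H(Y^n|D^n).$$
Replacing one letter at a time again,
$$H(Z^n|D^n)-H(Y^n|D^n)=\sum_i\big[H(Z_i|T_i^*)-H(Y_i|T_i^*)\big].$$
Since $H(Y_i|Y^{i-1},D^{i-1})\le H(Y_i)$, we obtain
$$\Lambda\le\sum_i\big[I(T_i^*;Y_i)-I(T_i^*;Z_i|T_{i,i})\big]=\sum_iB_i.$$
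Mixing the $n$ chains with equal weights completes the proof. ∎

Consider a code with error probability at most $\varepsilon\le1/2$ and leakage at most $n\varepsilon$. Put $D_{n_\ell}=M_\ell$, and let the other $D_t$ be constant. Fano's inequality for each of the $L\le n$ messages gives
$$(1-\varepsilon)\sum_\ell\log|\mathcal M_\ell|-n\varepsilon-nh_2(\varepsilon)\le\Lambda\le nC^\star.$$
Thus every achievable rate is at most $C^\star$, and Theorem 1 is proved. ∎

## V. Evaluation of the capacity

### A. Deadlines can make half of the Shannon capacity secret

**Theorem 2.** *For all $\varepsilon\in(0,1)$ and $R>0$, there is a finite wiretap channel with $C_s\le\varepsilon$ and $C_e\ge\max(R,\,C/2)$.*

In particular, the factor $1/2$ multiplying $C$ in (3) cannot be improved.

*Proof.* Let one input letter be $X=(X_1,\dots,X_{2m})\in\{1,\dots,q\}^{2m}$. A *test of depth $i$* is the pair $T_i=(f_i,f_i(X^i))$, where $f_i:\{1,\dots,q\}^i\to\{0,1\}$ is a uniformly random function. All functions are independent and are drawn afresh at each channel use. Set
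$$Y=(T_1,T_3,\dots,T_{2m-1}),\qquad Z=(T_2,T_4,\dots,T_{2m}).$$
Each test carries at most one bit about $X$, so $C\le m$.

*The secrecy capacity is at most 1.* We claim that $I(X;T_i)\le I(X;T_{i'})$ for $i<i'$ and every input law. Independently for each prefix $x^i$, draw an extension $e(x^i)$ of length $i'$ from the conditional input law. For prefixes of probability zero, take any extension. The map $e$ is injective, so $f_{i'}\circ e$ has the law of $f_i$. By concavity of $h_2$,
$$I(X;T_i)=\mathbb E\,h_2\Big(\sum_{x^i}P(x^i)f_{i'}(e(x^i))\Big)\le\mathbb E\,h_2\Big(\sum_{x^{i'}}P(x^{i'})f_{i'}(x^{i'})\Big)=I(X;T_{i'}).$$

Tests are independent given $X$, so the claim also applies conditionally on other tests. Deepening one test of a family therefore never decreases the information that the family gives about $X$. It follows that $I(X;Y)\le I(X;Z)$, and that
$$I(X;Z)\le1+I(X;T_2,\dots,T_{2m-2})\le1+I(X;T_3,\dots,T_{2m-1})\le1+I(X;Y).$$
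Both inequalities hold for every input law. Hence, whenever $U-X-(Y,Z)$,
$$I(U;Y)-I(U;Z)=\big[I(X;Y)-I(X;Z)\big]+\big[I(X;Z|U)-I(X;Y|U)\big]\le1.$$

*The expiring secrecy capacity is at least $m/2$.* Take $X$ uniform and let $q\to\infty$. Given all the functions and $X^{i-1}$, the bit $f_i(X^i)$ has conditional entropy $\mathbb E\,h_2(\mathrm{Bin}(q,\tfrac12)/q)$, which tends to 1. By the chain rule, $I(X;Y|X^j)$ tends to the number of odd depths greater than $j$. Likewise, $I(X;Z|X^j)$ tends to the number of even depths greater than $j$. In particular $C\to m$.

For the chain $U_j=X^j$, $0\le j\le2m-1$, we get $\Delta_j\to(-1)^{j+1}$. So $G\to m$ and $B\to1$. Give this chain the weight $m/(2m-1)$ and mix it with the public chain. The averages of $G$ and $B$ both tend to $m^2/(2m-1)>m/2$. Thus $C_e\ge m/2$ for large $q$.

Finally, erase both outputs with probability $1-\varepsilon$. This multiplies $C$, $C_s$ and $C_e$ by $\varepsilon$. Taking $m\ge2R/\varepsilon$ proves the theorem. ∎

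### B. With binary inputs, deadlines help unless the receivers are ordered

For an input law $p$, let $\varphi(p)=I(X;Y)-I(X;Z)$. This function is used in [15], [16] to study $C_s$. The posterior laws $p_j$ of $X$ given $U_j$ form a martingale, and
$$\Delta_j=\mathbb E\varphi(p_{j-1})-\mathbb E\varphi(p_j). \tag{8}$$
Conversely, every finite martingale in $\Delta(\mathcal X)$ defines a chain, with $U_j$ its path up to time $j$. Also, $Y$ is less noisy than $Z$ exactly when $\varphi$ is concave [15].

**Theorem 3.** *If $|\mathcal X|=2$, then $C_e=C_s$ if and only if one of $Y,Z$ is less noisy than the other.*

*Proof.* Sufficiency was shown in Sec. III. Suppose that $C_s>0$ and that $\varphi$ is not concave. Identify $\Delta(\mathcal X)$ with $[0,1]$. By (8), $C_s$ is the largest gap between $\varphi$ and its lower convex envelope. So there are points $p_-<p<p_+$ and an affine function $\ell\le\varphi$ on $[0,1]$ such that
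$$\varphi(p_\pm)=\ell(p_\pm),\qquad\varphi(p)-\ell(p)=C_s.$$

The function $\varphi$ is not concave on $[p_-,p_+]$. If this interval is $[0,1]$, that is our assumption. Otherwise $\varphi-\ell$ and its derivative both vanish at an endpoint lying in $(0,1)$, and concavity would force $\varphi(p)\le\ell(p)$. By continuity, there are points $p_-<s_1<s<s_2<p_+$ with $\varphi(s)$ strictly below the chord from $s_1$ to $s_2$.

Start a martingale at $p$. First split it between $s$ and one of $p_\pm$, or stay if $s=p$. Then split $s$ between $s_1$ and $s_2$. Finally split every point between $p_-$ and $p_+$. This chain has $B=C_s$ and $\Delta_2<0$, so $C\ge G>C_s$. Mixing in the public chain with a small weight $w>0$ gives
$$C_e\ge\min\{(1-w)G,\ (1-w)C_s+wC\}>C_s.\qquad∎$$

For example, let $Y$ come from a binary symmetric channel with crossover probability $\beta\in(0,\frac12)$. Let $Z$ come from an erasure channel with erasure probability in $(4\beta(1-\beta),1)$. Then $\varphi''$ is negative at $\frac12$ and positive near $0$, so $C_e>C_s$.

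### C. The capacity can be computed to any precision

A chain with $m$ layers has $G\le mC_s$. By Theorem 2, no fixed length suffices for all channels. Nevertheless, the error of a finite recursion can be bounded.

Let $d=|\mathcal X|$ and $\iota(p)=I(X;Y)$, and let $\operatorname{cav}$ denote the upper concave envelope on $\Delta(\mathcal X)$. For $\tau\in[0,1]$, put $c_j=1$ for odd $j$ and $c_j=\tau$ for even $j$. Define
$$\psi_0=0,\qquad\psi_j=c_j\varphi+\operatorname{cav}(\psi_{j-1}-c_j\varphi),$$
$$A_m(\tau)=\max_p\big[\tau\iota+\operatorname{cav}(\psi_m-\tau\iota)\big](p).$$
Each envelope needs at most $d$ points, so $A_m(\tau)$ is a finite-dimensional maximum.

**Theorem 4.** *There is a constant $c$, computable from the alphabet sizes, such that for $m\ge2$,*
$$0\le C_e-\min_\tau A_m(\tau)\le c\,m^{-1/(d+2)}\log m.$$

*Proof.* For a chain, let
$$J_\tau=(1-\tau)G+\tau B=\tau I(U_0;Y)+\sum_i\max(\Delta_i,\tau\Delta_i).$$
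By (8), $\psi_j(p)$ is the maximum of $\sum_{i=1}^jc_{j+1-i}\Delta_i$ over $j$-step martingales started at $p$. Hence $0\le\psi_{j-1}\le\psi_j\le\log d$, and $A_m(\tau)\le\sup J_\tau$.

By Lemma 1, the pairs dominated by the $(G,B)$ of some chain form a convex set. This set misses the quadrant $(C_e,\infty)^2$. A separating line gives a $\tau$ with $\sup J_\tau\le C_e$, which proves the left inequality.

For the right inequality, fix $\tau$. For some $2\le j\le m$, the function $e=\psi_j-\psi_{j-1}\ge0$ has integral $O(1/m)$ over the simplex. Both $\psi_j-c_j\varphi$ and $\psi_j-c_{j-1}\varphi-e$ are concave.

Let $\rho$ be a random point of the simplex with a fixed smooth density supported in the interior. For $\delta\in(0,1)$, set $\bar f(p)=\mathbb Ef((1-\delta)p+\delta\rho)$. This smoothing preserves concavity. Differentiating the density shows that the second derivatives of $\bar e$ are $O(\delta^{-(d+1)}/m)$. So, for some $\kappa=O(\delta^{-(d+1)}/m)$, the nonnegative function
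$$\chi(p)=\bar\psi_j(p)+\kappa(1-\|p\|_2^2)$$
makes both $\chi-\bar\varphi$ and $\chi-\tau\bar\varphi$ concave.

Take a chain of any length, and define $\bar\Delta_i$ by (8) with $\bar\varphi$ in place of $\varphi$. Jensen's inequality gives
$$\sum_i\max(\bar\Delta_i,\tau\bar\Delta_i)\le\sum_i\mathbb E\big[\chi(p_{i-1})-\chi(p_i)\big]\le\mathbb E\bar\psi_m(p_0)+\kappa. \tag{9}$$

Draw $\rho$ independently of the chain. With probability $1-\delta$, let $(X',Y',Z')=(X,Y,Z)$. Otherwise draw $X'$ from $\rho$ and pass it through $W$. Then $\bar\Delta_i$ is the advantage of layer $i$ for the outputs $(Y',\rho)$ and $(Z',\rho)$. Moreover,
$$\big|I(U_i;Y|U_{i-1})-I(U_i;Y',\rho|U_{i-1})\big|\le I(U_i;Y|U_{i-1},Y',\rho)+I(U_i;Y'|U_{i-1},Y,\rho).$$
Sum over $i\ge0$, with $U_{-1}$ constant. The right side sums to at most $H(Y|Y')+H(Y'|Y)=O(\delta\log(2/\delta))$. The same bound holds for $Z$.

With (9), this yields
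$$\min(G,B)\le J_\tau\le\tau I(U_0,\rho;Y')+\mathbb E\bar\psi_m(p_0)+\kappa+O(\delta\log(2/\delta)).$$
The law of $X'$ given $(U_0,\rho)$ is $(1-\delta)p_0+\delta\rho$, so the first two terms sum to at most $A_m(\tau)$. Taking $\delta=m^{-1/(d+2)}$ completes the proof. ∎

## VI. Min-max level of a long-run game with signals

### A. A repeated game with a wiretapped channel

As in [11], players $P_1,P_2,P_3$ punish player $P_4$. At each stage they choose a profile $a=(a_1,a_2,a_3)$ in a finite product set $\mathcal A$. Simultaneously $P_4$ chooses $a_4$ from a finite set, and her utility is $u(a,a_4)$. Player $P_1$ also chooses a channel input $x$, which does not affect the utility. The signals are as follows.

- $P_2$, $P_3$ and $P_4$ receive the outputs $y$, $y'$ and $z$ of a memoryless channel with input $x$. Its $(y,z)$-marginal is $W$. The output $y'$ is less noisy than $y$; for instance, the two may have the same marginal channel.
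- $P_4$ also receives a signal $D\sim V(\cdot|a)$, independently of these outputs.
- $P_1,P_2,P_3$ observe $a$.

No signal depends on $a_4$. Players have perfect recall and randomize independently. The strategies constructed below ignore the observation of $a$, so the results also hold without it.

### B. The punishment level

The uniform min-max level is $v$ if two conditions hold for every $\varepsilon>0$ [5], [11]. The three players have strategies holding the expected average utility of $P_4$ below $v+\varepsilon$ in all long enough games. Against any strategies of theirs, $P_4$ has a reply earning at least $v-\varepsilon$ in all long enough games.

For $Q\in\Delta(\mathcal A)$, let
$$\pi(Q)=\max_{a_4}\mathbb E_Q\,u(a,a_4),\qquad \mathcal I(Q)=I(A;D)\ \text{ for }A\sim Q.$$
The *correlated min-max level* is $v^{\rm cor}=\min_Q\pi(Q)$. It is the level that a secret mediator would enforce.

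Let $Q_t$ be the law of $A_t$ given $(D^{t-1},Z^{t-1})$. Let $v_n$ be the infimum of $\frac1n\sum_{t\le n}\mathbb E\pi(Q_t)$ over the strategies of the three players. They guarantee $v_n$ by restarting independently every $n$ stages. Player $P_4$ defends $\inf_nv_n$ by playing a best reply to $Q_t$ at each stage. Hence $v$ exists and equals $\inf_nv_n$.

### C. Characterization for coordination games

For $\mathcal B\subseteq\mathcal A$, define, in the manner of [4],
$$\Phi_{\mathcal B}(r)=\min\big\{\mathbb E\pi(Q):\ Q\text{ random in }\Delta(\mathcal B),\ \ \mathbb E\,\mathcal I(Q)\le r\big\}.$$
This function is finite and convex, hence continuous for $r>0$. When the three players have the same action set, let $\mathcal C$ be the set of profiles with $a_1=a_2=a_3$.

**Theorem 5.** *In the game of Sec. VI-A, suppose that $C_s>0$.*

*(i) For every utility, $v\le\Phi_{\mathcal A}(C_e)$.*

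*(ii) Suppose that every minimizer of $\pi$ is supported on $\mathcal C$. Then $v=v^{\rm cor}$ if and only if some minimizer $Q$ satisfies $\mathcal I(Q)\le C_e$.*

*(iii) Fix $u$ on $\mathcal C$, and let $u=\lambda$ for profiles outside $\mathcal C$. Then $v\to\Phi_{\mathcal C}(C_e)$ as $\lambda\to\infty$.*

As an example, let everyone choose one of $q\ge2$ locations, and let $D=a$. Player $P_4$ gets $0$ if the other three meet at a location different from hers, and $1$ otherwise. The only minimizer of $\pi$ is the uniform law on $\mathcal C$. Therefore
$$v=1/q\iff\log q\le C_e.$$
By Theorem 2, this can hold with $q$ arbitrarily large and $C_s$ arbitrarily small.

In this game, the coding condition of [11] with $P_1$ as encoder implies $H(A_2)\le C_s$. The bound in [11] is stated over a convex hull that contains all product distributions, and so is the whole simplex. Since $P_4$ knows the time-sharing schedule, it must be read as averaging utilities instead of distributions. Its literal form would give $v=1/q$ on every channel, contrary to (ii).

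### D. Proof of Theorem 5

**The punishing strategies.** Fix $0<R'<R<C_e$. By Carathéodory's theorem, we can choose laws $Q^{(1)},\dots,Q^{(k)}$ from a fixed finite set so that
$$\frac1k\sum_i\mathcal I(Q^{(i)})\le R'+o(1),\qquad\frac1k\sum_i\pi(Q^{(i)})\le\Phi_{\mathcal A}(R')+o(1).$$
Draw $M\ge2^{kR}$ action sequences independently from $\prod_iQ^{(i)}$, and play one of them chosen uniformly.

We use the soft covering lemma [7, Sec. VII]. For any channel and any $\gamma$, the expected distance between the output law of such a codebook and the output law of its generating distribution is at most $\Pr(\imath>\gamma)+\frac12\sqrt{2^\gamma/M}$. Here $\imath$ is the information density.

Apply this to the channel $A^k\mapsto(D^{i-1},A_i)$ with $\gamma=k(R+R')/2$. The information density has mean at most $kR'+o(k)$ and variance $O(k)$, so the bound tends to zero uniformly in $i$. Under the generating distribution, $A_i$ is independent of $D^{i-1}$. Thus some codebook holds $P_4$ to an average of $\Phi_{\mathcal A}(R')+o(1)$, provided the chosen index is independent of her other information.

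The index must stay secret during the whole block in which it is played. To arrange this, run two independent copies of code (A) in alternate blocks of $k$ stages, over $2L+1$ blocks. Each message $M_t$ with $t>m$ selects the action sequence for the block just after its deadline. During that block, its own code is paused. The remaining $2m+1$ blocks use a fixed profile.

Up to an event of vanishing probability, the play agrees with the ideal play in which all three players use the true messages. Consider the block of the ideal play in which $M_t$ is used. Apart from the signals $D$ of that block, everything that $P_4$ has seen is a function of the variables $(Z^{kt},M^{t-1})$ of that code and of independent randomness. By (1) and Pinsker's inequality, this information is nearly independent of $M_t$.

Letting $k\to\infty$ and then $L\to\infty$ gives $v\le\Phi_{\mathcal A}(R')$. Letting $R'\uparrow C_e$ proves (i).

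**The converse.** Lemma 3 does not apply directly, because $P_2$ and $P_3$ can send feedback through their actions. The next lemma shows that this feedback is negligible when the players rarely disagree.

**Lemma 4.** *There is a function $\eta$, depending only on the alphabet sizes and tending to $0$ at $0$, with the following property. For any strategies and any $n$,*
$$\frac1n\sum_t\mathbb E\,\mathcal I(Q_t)\le C_e+\eta(\varepsilon),\qquad\text{where }\ \varepsilon=\frac1n\sum_t\Pr(A_t\notin\mathcal C).$$

*Proof.* Here $o(1)$ refers to $\varepsilon\to0$, uniformly in $n$ and in the strategies. Let $E_t=A_t$ if $A_t\notin\mathcal C$, and let $E_t$ be blank otherwise. Then
$$H(E^n)\le n\big(h_2(\varepsilon)+\varepsilon\log|\mathcal A|\big)=n\,o(1).$$
Write $h(D\|Z)=\sum_tH(D_t|D^{t-1},Z^{t-1})$, and define $h(D\|Y)$ in the same way. We have
$$\sum_t\mathbb E\,\mathcal I(Q_t)=h(D\|Z)-\sum_tH(D_t|A_t). \tag{10}$$

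*Step 1: $Y$ predicts $D$ almost as well as the actions do.* Let $\omega$ be the private randomness of $P_2$. Let $\xi$ consist of the private randomness of $P_1$ and all the signal noise. These two variables are independent.

A profile is determined by $E_t$ and any one of its coordinates. By induction, $A_t$ is a function of $(\omega,Y^{t-1},E^t)$, and $(D^n,Y^n)$ is a function of $(\xi,E^n)$. Therefore
$$h(D\|Y)-\sum_tH(D_t|A_t)\le I(\omega,E^n;D^n,Y^n)\le H(E^n)+I(\omega;\xi|E^n)\le2H(E^n). \tag{11}$$

*Step 2: removal of the feedback.* Let $\Omega_t=(A_{1,t},X_t)$ be the move of $P_1$. Put $D'_t=D_t$ if $A_t\in\mathcal C$. Otherwise draw $D'_t$ afresh from $V(\cdot|A_{1,t},A_{1,t},A_{1,t})$. Then $O_t=(D'_t,Y_t,Z_t)$ is the output of a fixed memoryless channel with input $\Omega_t$, used with feedback.

Let $\tilde O^n=(\tilde D^n,\tilde Y^n,\tilde Z^n)$ be obtained by passing $\Omega^n$ through that channel anew, without feedback. The history of $P_1$ is a function of $(\Omega^{t-1},E^{t-1})$. Hence the relative entropy of the law of $(\Omega^n,O^n)$ with respect to that of $(\Omega^n,\tilde O^n)$ is
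$$\sum_tI(\Omega_t;O^{t-1}|\Omega^{t-1})\le\sum_tI(\Omega_t;E^{t-1}|\Omega^{t-1})\le H(E^n).$$

Marton's inequality [17] applies to a law at relative entropy $\sigma$ from a product law on $n$ coordinates. It gives a coupling in which the expected fraction of differing coordinates is at most $\sqrt{\sigma/(2n)}$. Apply it conditionally on $\Omega^n$ and average. The sequences $(D_t,Y_t,Z_t)$ and $(\tilde D_t,\tilde Y_t,\tilde Z_t)$ then differ at an expected fraction $o(1)$ of the stages.

Let $E'_t$ list both triples when they differ, and be blank otherwise. Then $H(E'^n)=n\,o(1)$. Conditioning every term of $h(\cdot\|\cdot)$ on $E'^n$ lowers the sum by at most $H(E'^n)$, and it makes the original and tilded sums equal. Thus
$$h(D\|Z)-h(D\|Y)\le h(\tilde D\|\tilde Z)-h(\tilde D\|\tilde Y)+n\,o(1)\le nC_e+n\,o(1). \tag{12}$$
The last step is Lemma 3, applied to $\tilde D_2,\dots,\tilde D_n$ conditionally on $\tilde D_1$. Combining (10), (11) and (12) proves the lemma. ∎

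For given strategies and horizon, let $\mu$ be the law of $Q_t$ at a uniformly chosen stage. The best-reply utility is $\mathbb E_\mu\pi$, and $\varepsilon=\mathbb E_\mu Q(\mathcal A\setminus\mathcal C)$.

*Proof of (ii).* Sufficiency follows from (i). Suppose that $v=v^{\rm cor}$. Take strategies and horizons with $\mathbb E_\mu\pi\to v^{\rm cor}$, and let $\mu^*$ be a weak limit point of the laws $\mu$. Then $\mu^*$ is concentrated on minimizers of $\pi$, so $\varepsilon\to0$ along the subsequence. Lemma 4 gives $\mathbb E_{\mu^*}\mathcal I\le C_e$. Hence some minimizer satisfies $\mathcal I(Q)\le C_e$.

*Proof of (iii).* By (i), $v\le\Phi_{\mathcal C}(C_e)$ for every $\lambda$. Let $\lambda\to\infty$, and choose strategies and horizons with $\mathbb E_\mu\pi\le v+1/\lambda$. These utilities are bounded above, so $\varepsilon\to0$. Every limit point $\mu^*$ is therefore supported on $\Delta(\mathcal C)$ and satisfies $\mathbb E_{\mu^*}\mathcal I\le C_e$.

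The function $\pi$ is continuous in $Q$, nondecreasing in $\lambda$, and independent of $\lambda$ on $\Delta(\mathcal C)$. It follows that $\lim v\ge\mathbb E_{\mu^*}\pi\ge\Phi_{\mathcal C}(C_e)$. ∎

## VII. Conclusion

We have determined the capacity of every finite memoryless wiretap channel for secrets that are disclosed after their deadlines. It equals the secrecy capacity when the two receivers are ordered by the less noisy relation. In general it can reach half of the Shannon capacity while the secrecy capacity is arbitrarily small. For the coordination games of Sec. VI, it gives the exact condition for reaching the correlated min-max level, and the limiting min-max level when miscoordination becomes costly.

Two extensions are not covered. For arbitrary utilities, Theorem 5 gives only an upper bound, since players may profit from imperfect agreement and from feedback. Also, the channel here does not depend on the actions of $P_2$ and $P_3$. Treating those actions as channel states, as in [11], calls for a state-dependent version of Theorem 1.

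## References

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, 28:656–715, 1949.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 54(8):1355–1387, 1975.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 24(3):339–348, 1978.

[4] O. Gossner and N. Vieille, "How to play with a biased coin?," *Games Econ. Behav.*, 41(2):206–226, 2002.

[5] O. Gossner and T. Tomala, "Secret correlation in repeated games with imperfect monitoring," *Math. Oper. Res.*, 32(2):413–424, 2007.

[6] M. Valizadeh and A. Gohari, "Playing games with bounded entropy," arXiv:1702.05719.

[7] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 59(11), 2013.

[8] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," *IEEE Trans. Inf. Theory*, 60(12), 2014.

[9] C. Schieler, E. C. Song, P. Cuff and H. V. Poor, "Source-channel secrecy with causal disclosure," arXiv:1210.1549.

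[10] S. M. Shah and V. Sharma, "Achieving Shannon capacity in a wiretap channel via previous messages," arXiv:1404.5701.

[11] M. Le Treust, A. Zaidi and S. Lasaulce, "An achievable rate region for the broadcast wiretap channel with asymmetric side information," arXiv, October 2012.

[12] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Part I," *IEEE Trans. Inf. Theory*, 56(8), 2010.

[13] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[14] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 60(11), 2014.

[15] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 43(2), 1997.

[16] O. Ozel and S. Ulukus, "Wiretap channels: implications of the more capable condition and cyclic shift symmetry," *IEEE Trans. Inf. Theory*, 59(4), 2013.

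[17] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 32(3):445–446, 1986.
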